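# How Much Can Gradient Descent and Perturbed Ascent Average? Sharp Rates for Averaged Iterates in Nonconvex Constrained Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

The gradient descent and perturbed ascent (GDPA) algorithm for nonconvex constrained problems returns a weighted average of all its iterates. Without convexity, an average of approximate Karush-Kuhn-Tucker (KKT) points need not be one. We ask which running averages $\bar x_r=(1-\eta_r)\bar x_{r-1}+\eta_rx_r$ keep the guarantee of the iterates. For a broad class of gains $\eta_r$, we determine the worst-case KKT residual up to constant factors. With step-sizes $\alpha_r\propto r^{-1/3}$, the residual of the averages tends to zero along a subsequence on every problem if and only if $\sum_r\eta_r^2/\alpha_r=\infty$. For $\eta_r=r^{-q}$, the complexity $\mathcal O(1/\epsilon^3)$ survives exactly up to $q=1/3$ under Lipschitz gradients, and up to $q=1/2$ under Lipschitz Hessians and independent constraint gradients. No guarantee survives beyond $q=2/3$. In particular, the published output of GDPA can stay away from the KKT conditions forever. On a high-dimensional principal component problem, its squared norm tends to $4-\pi$ instead of $1$.

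## 1 Introduction

We study the smooth, possibly nonconvex problem
$$\min_{x\in\mathcal X}\ f(x)\quad\text{subject to}\quad g(x)\le0,\tag{1}$$
where $\mathcal X\subseteq\mathbb R^d$ is closed and convex and $g$ takes values in $\mathbb R^m$. Lu (2022) proposed the single-loop algorithm GDPA for (1), with complexity $\mathcal O(1/\epsilon^3)$ for an $\epsilon$-KKT point. That guarantee is stated for a weighted average of the whole trajectory. Its proof bounds the residual of the average by the average of the residuals, a step that needs convexity.

The conclusion might still be true, because the iterates of a descent method are not arbitrary points: they slow down. This leads to our question. *How long may the memory of an average be before it loses the KKT guarantee, and how much is lost?*

### 1.1 Motivating Examples

Any average with a fixed sequence of positive weights can be computed as
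$$(\bar x_r,\bar\lambda_r)=(1-\eta_r)(\bar x_{r-1},\bar\lambda_{r-1})+\eta_r(x_r,\lambda_r),\qquad\eta_1=1.\tag{2}$$

**Step-Size Weighted Average.** Weighting $x_r$ by its step-size $\alpha_r\propto r^{-1/3}$ gives $\eta_r\approx2/(3r)$. This is the output in Lu (2022).

**Moving Averages.** The gain $\eta_r=r^{-q}$ remembers about $r^q$ iterations, and $q=1$ is the uniform average. Averages of parameters are widely used in training neural networks (Izmailov et al., 2018).

**Principal Component Analysis (PCA).** When a positive definite quadratic form is maximized over the unit ball, the iterates approach the sphere. If they keep turning, their average stays strictly inside, where complementary slackness fails. Section 5 computes this effect exactly.

**Table 1.** Worst-case KKT residual of the best of the first $N$ averages. Each entry is tight up to constants.

| Gain $\eta_r=r^{-q}$ | Lipschitz gradients | Lipschitz Hessians, independent constraints |
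|---|---|---|
| $q=1/3$ | $N^{-1/3}$ | $N^{-1/3}$ |
| $1/3<q\le1/2$ | $N^{-(2/3-q)}$ | $N^{-1/3}$ |
| $1/2<q<2/3$ | $N^{-(2/3-q)}$ | $N^{-(4/3-2q)}$ |
| $q=2/3$ | $(\log N)^{-1/2}$ | $(\log N)^{-1}$ |
| $2/3<q\le1$, or step-size weights | $1$ | $1$ |

### 1.2 Related Work

**Single-Loop Methods.** GDPA builds on the dual perturbation of Hajinezhad & Hong (2019). Later single-loop guarantees concern individual iterates. They include $\mathcal O(1/\epsilon^3)$ for equality constraints (El Bourkhissi et al., 2025), and $\mathcal O(1/\epsilon^3)$ and $\mathcal O(1/\epsilon^{5/2})$ for Lipschitz composite problems (Zhang et al., 2025; Li et al., 2026). El Bourkhissi et al. already remark that optimality of Lu's output is not clearly justified. We know of no earlier counterexample, and of no characterization of the averages that work.

**Averaging.** Long averages are standard for convex saddle problems (Nedić & Ozdaglar, 2009). Nonconvex analyses use short ones. Li & Lin (2023) and Marumo & Takeda (2024) average within an epoch and control the gradient at the average through a Lipschitz Hessian. Our Lemma 2 adapts that idea to KKT systems. Cutkosky et al. (2023) and Ahn & Cutkosky (2024) use short or exponential windows to obtain Goldstein-type stationarity. These are upper bounds for windows tuned to the analysis.

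**Nonconvergent Trajectories.** Descent trajectories can spiral forever (Absil et al., 2005). Tao (2026) builds spirals for variable-smoothing methods by Whitney extension, a device we also use in Proposition 1. Nonconvergence alone does not decide our question, which depends on the speed of rotation relative to the memory.

### 1.3 Main Contributions of This Work

- **Sharp Rates.** One explicit sum determines the worst-case residual of every admissible average. The matching lower bounds hold in dimension three.
- **Exact Criteria.** We characterize the admissible averages whose residual always tends to zero, and those for which it does so along a subsequence. The criteria also apply to plain gradient descent.
- **The Output of GDPA.** The step-size weighted average fails under every stopping rule. The best iterate and the best short average do achieve $\mathcal O(1/\epsilon^3)$, with bounded multipliers, for every perturbation parameter in $(0,1)$.

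## 2 Gradient Descent and Perturbed Ascent with Averaging

Let $\mathcal L(x,\lambda)=f(x)+\langle\lambda,g(x)\rangle$, and let $J$ be the Jacobian of $g$. Fix $\tau\in(0,1)$ and the step-sizes
$$\alpha_r=\alpha_1r^{-1/3},\qquad\beta_r=\beta_1r^{1/3}.$$
Starting from $x_1\in\mathcal X$ and $\lambda_1=0$, GDPA performs
$$\begin{aligned}
\mu_r&=[(1-\tau)\lambda_r+\beta_rg(x_r)]_+,\\
x_{r+1}&=\mathcal P_{\mathcal X}\big(x_r-\alpha_r\nabla_x\mathcal L(x_r,\mu_r)\big),\\
[\lambda_{r+1}]_i&=\begin{cases}\big[(1-\tau)[\lambda_r]_i+\beta_rg_i(x_{r+1})\big]_+,&[\mu_r]_i>0,\\0,&[\mu_r]_i=0,\end{cases}
\end{aligned}\tag{3}$$
where $\mathcal P_{\mathcal X}$ is the projection. The averages (2) do not feed back into (3).

Define the *clock* $t_r$ and the *memory* $W_r$ by
$$t_r=\alpha_1+\dots+\alpha_r,\qquad W_r=\alpha_r/\eta_r.$$
An average remembers about $1/\eta_r$ iterations, so $W_r$ is its window measured on the clock.

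**Definition 1.** A positive gain sequence is *admissible* if $\eta_1=1$, $\eta_2<1$, $W_r$ is nondecreasing, and $W_r\le Ht_r$ for some constant $H$.

The step-size weighted average has $W_r=t_r$. The gains $r^{-q}$ with $1/3\le q\le1$ are admissible with $H=1$. Every admissible sequence is nonincreasing and has $\sum_r\eta_r=\infty$.

## 3 Theoretical Guarantees

### 3.1 Assumptions

Fix $\sigma\in(0,1]$ and $L\ge L_0$, where $L_0\ge2$ is an absolute constant large enough for our examples. The first two assumptions are those of Lu (2022), with one letter for all upper bounds.

**Assumption 1.** (Smoothness and boundedness) On $\mathcal X$, the maps $\nabla f$ and $J$ are $L$-Lipschitz, and $\|\nabla f\|,\|J\|,\|g_+\|\le L$. Also, $f(x_1)-\inf_{\mathcal X}f\le L$.

**Assumption 2.** (Regularity condition) For all $x\in\mathcal X$, with $\mathcal N_{\mathcal X}$ the normal cone,
$$\sigma\|g_+(x)\|\le\operatorname{dist}\big(J(x)^\top g_+(x),-\mathcal N_{\mathcal X}(x)\big).$$

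**Assumption 3.** (Second-order smoothness and independence) We have $\mathcal X=\mathbb R^d$. The maps $\nabla^2f$ and $\sum_iy_i\nabla^2g_i$, for $\|y\|\le1$, are $L$-Lipschitz. For all $x\in\mathbb R^d$ and $y\in\mathbb R^m$,
$$\sigma\|y\|\le\|J(x)^\top y\|+\textstyle\sum_i|y_ig_i(x)|.$$

The last inequality is a uniform linear independence condition on the active gradients.

Let $\mathcal C_1$ be the class of problems, of all dimensions, that satisfy Assumptions 1 and 2. Let $\mathcal C_2\subset\mathcal C_1$ consist of those that also satisfy Assumption 3. Throughout, we require
$$\alpha_1\le\frac1{4L},\qquad\alpha_1\beta_1\le\frac{\tau^2}{16L^2}.\tag{4}$$
The letter $C$ denotes constants that depend only on $L,\sigma,\tau,\alpha_1,\beta_1$.

### 3.2 Convergence Rates

**KKT Residual.** For $x\in\mathcal X$ and $\lambda\ge0$, define
$$\mathcal K(x,\lambda)=\max_{y\in\mathcal X,\ \|y-x\|\le1}\langle\nabla_x\mathcal L(x,\lambda),x-y\rangle+\|g_+(x)\|+\sum_i|\lambda_ig_i(x)|,$$
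and write $\mathcal K_T=\mathcal K(\bar x_T,\bar\lambda_T)$.

The first term is a standard criticality measure (Conn et al., 2000). It equals $\|\nabla_x\mathcal L\|$ when $\mathcal X=\mathbb R^d$, and is always at most $\operatorname{dist}(\nabla_x\mathcal L,-\mathcal N_{\mathcal X})$. The latter distance is unsuitable for averages, since it jumps when a point leaves the boundary of $\mathcal X$. In all our negative results the two measures agree.

**Matching Bounds.** For $k\in\{1,2\}$, $\epsilon\in(0,1]$ and $N\le\infty$, put
$$b_r=\min\Big\{\epsilon,\frac{\epsilon^{1/k}}{W_r}\Big\},\qquad\Sigma_k(N,\epsilon)=\sum_{r\le N}\alpha_rb_r^2.\tag{5}$$

**Theorem 1.** Let the gains be admissible, $N<\infty$, and $\Sigma_k(N,\epsilon)\ge1$. Then $\min_{T\le N}\mathcal K_T\le C\epsilon$ on every problem in $\mathcal C_k$.

**Theorem 2.** Let the gains be admissible, $N\le\infty$, and $\Sigma_k(N,\epsilon)\le1$. Then there is a problem in $\mathcal C_k$, with $\mathcal X=\mathbb R^3$ and $g\equiv-1$, on which
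$$\mathcal K_T=\|\nabla f(\bar x_T)\|\ge c\,\epsilon\qquad\text{for all }T\le N.$$
Here $c>0$ depends only on $H$ and $\eta_2$. For $k=2$, the objective is $C^\infty$ and its derivatives of each positive order have absolute bounds.

**Corollary 1.** Let $\epsilon_N\in(0,1]$ solve $\Sigma_k(N,\epsilon)=1$, with $\epsilon_N=1$ if there is no solution. Then
$$\sup_{\mathcal C_k}\ \min_{T\le N}\mathcal K_T=\Theta(\epsilon_N).$$
In particular, the rates in Table 1 hold.

*Remark 1.* By the last sentence of Theorem 2, smoothness beyond a Lipschitz Hessian brings no further gain.

**Asymptotic Criteria.**

**Theorem 3.** Let the gains be admissible and $k\in\{1,2\}$.

(a) We have $\liminf_T\mathcal K_T=0$ on every problem in $\mathcal C_k$ if and only if $\sum_r\eta_r^2/\alpha_r=\infty$.

(b) We have $\lim_T\mathcal K_T=0$ on every problem in $\mathcal C_k$ if and only if $\inf_r\eta_r/\alpha_r>0$.

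**Corollary 2.** Theorems 1–3 also hold for unconstrained gradient descent with a constant step-size $\alpha\le1/(4L)$.

For gradient descent, the admissible averages that can fail at all times are therefore exactly those with $\sum_r\eta_r^2<\infty$. These are the gains that satisfy the Robbins–Monro conditions.

### 3.3 Convergence Analysis

We state the three main lemmas here. All proofs are in the appendix.

**Bounded Multipliers and Finite Energy.** Define the speed $s_r=\|x_r-x_{r-1}\|/\alpha_r$, with $s_1=0$.

**Lemma 1.** On $\mathcal C_1$, we have $\|\lambda_r\|,\|\mu_r\|,s_r\le C$, $\|g_+(x_r)\|\le C\alpha_r$, and
$$\sum_{r\ge1}\alpha_rs_r^2\le C.\tag{6}$$
Moreover, there are $n_r\in\mathcal N_{\mathcal X}(x_r)$ with $\|n_r\|\le C$, and a constant $C_0\le C$, such that
$$\varrho_r:=\|\nabla_x\mathcal L(x_r,\lambda_r)+n_r\|+\|g_+(x_r)\|+\sum_i|[\lambda_r]_ig_i(x_r)|\le C_0(s_r+\alpha_r).\tag{7}$$

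**The Defect in Jensen's Inequality.** Write
$$\langle a\rangle_T=\sum_{r\le T}w_{T,r}a_r,\qquad w_{T,r}=\eta_r\prod_{r<j\le T}(1-\eta_j),$$
so that $\bar x_T=\langle x\rangle_T$. Let $D_T^2=\sum_{r\le T}w_{T,r}\|x_r-x_T\|^2$.

**Lemma 2.** On $\mathcal C_k$, we have $\mathcal K_T\le C(\langle\varrho\rangle_T+D_T^k)$.

This explains (5). To keep the residual above $\epsilon$, the trajectory must either move at speed $\epsilon$ or travel a distance $\epsilon^{1/k}$ within one memory span. The cheaper option has speed $b_r$, and (6) limits how long that speed can be sustained.

**A Helical Valley.** Identify $\mathbb R^3$ with pairs $(u,z)\in\mathbb R\times\mathbb C$. Fix a smooth, compactly supported $\psi\ge0$ with $\psi(e)=|e|^2/2$ for $|e|\le1$. Given $\ell\in(0,1]$ and a smooth positive function $v$ that is integrable at $+\infty$, set
$$\Gamma(u)=\frac\ell4e^{\mathrm iu/\ell},\qquad f(u,z)=\int_u^\infty v+\ell^2\psi\Big(\frac{z-\Gamma(u)}\ell\Big).\tag{8}$$
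With $g\equiv-1$, GDPA is gradient descent. Start it at $(u_1,z_1)=(0,\Gamma(0))$.

**Lemma 3.** If $|v'|\le1/2$ and $\alpha_r\le1$, then for all $r$,
$$|z_r|\le\frac\ell4,\qquad|z_r-\Gamma(u_r)|\le v(u_r),\qquad\frac34\le\frac{u_{r+1}-u_r}{\alpha_rv(u_r)}\le\frac54.\tag{9}$$
Moreover,
$$\|\nabla f(\bar x_T)\|\ge\frac45v(\bar u_T),\qquad\|\nabla f(\bar x_T)\|\ge\frac\ell4-|\bar z_T|\ge\frac2\ell\sum_rw_{T,r}|z_r-\bar z_T|^2.\tag{10}$$

The iterates thus follow the helix at a prescribed speed, while their average is pulled toward its axis, where the gradient is large.

## 4 Discussion

### 4.1 The Output of GDPA

For the step-size weighted average, $\eta_r^2/\alpha_r=\Theta(r^{-5/3})$ is summable. Theorem 2 then gives one $C^\infty$ problem on which every output has residual at least a fixed constant. Hence Corollary 1 of Lu (2022) is false for the averaged output, whatever stopping time is used. The proof of Theorem 2 works for all nonincreasing, nonsummable step-sizes in $(0,1]$, so it also covers the shifted schedule in that paper's appendix.

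The complexity $\mathcal O(1/\epsilon^3)$ itself is correct. By (6) and (7), some $r\in[N/2,N]$ has $\varrho_r\le CN^{-1/3}$. That iterate is an approximate KKT point in Lu's normal-cone sense.

### 4.2 Comparison with Existing Works

Lu requires $\tau$ to be close to $1$ and obtains a mean-square bound on the multipliers. El Bourkhissi et al. (2025) bound the multipliers for every $\tau$, for equality constraints and a fixed penalty. Lemma 1 gives the corresponding bound for the iteration (3), including its growing penalty and its reset of multipliers. The main new results are Theorems 1–3, which give matching upper and lower bounds for a whole class of averages.

## 5 Two Exactly Solvable Examples

The helix uses an unbounded domain. The next two results show that compactness does not rescue the step-size weighted average $\bar x_T=t_T^{-1}\sum_{r\le T}\alpha_rx_r$.

**A Planar Problem.**

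**Proposition 1.** There is a problem in $\mathcal C_1$, with $\mathcal X$ a disc in $\mathbb R^2$, on which $\mathcal K(x_T,\lambda_T)=\mathcal O(T^{-2/3})$ but $\mathcal K_T=1$ for all large $T$.

**PCA.** Let $A=\operatorname{diag}\big(1-\frac i{2d}\big)_{i=1}^d$ and $x_1=d^{-1/2}(1,\dots,1)$. Consider
$$\min_{\|x\|\le2}\ -\tfrac12x^\top Ax\quad\text{subject to}\quad\tfrac12(\|x\|^2-1)\le0.\tag{11}$$

**Proposition 2.** Problem (11) belongs to $\mathcal C_1$ for every $d$. As $T\to\infty$, uniformly over $d\ge T$,
$$\|x_T\|\to1,\qquad\|\bar x_T\|^2\to4-\pi,\qquad\inf_{\lambda\ge0}\mathcal K(\bar x_T,\lambda)\ge\frac{\pi-3}4-o(1).$$

The reason is that the angle between two iterates depends asymptotically only on the ratio of their clocks. This behavior is known as aging in spherical spin glasses (Cugliandolo & Dean, 1995; Ben Arous et al., 2001).

## 6 Concluding Remark

At iteration $r$, GDPA can average about $r^{1/3}$ iterates at no cost in its worst-case rate, and about $r^{1/2}$ under Assumption 3. Among power laws, $r^{2/3}$ is the longest memory with any guarantee. We do not know whether the independence condition is needed for the faster rates. We also leave open the exact rates when the dimension and the diameter of $\mathcal X$ are both fixed.

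## Appendix A. Preliminaries

Lemmas 1 and 2 give Theorem 1, and Lemma 3 gives Theorem 2. No result of Lu (2022) is used. Proposition 1 needs the following theorem.

**Extension theorem** (Whitney, 1934; Glaeser, 1958). Suppose each point $x$ of a set $S\subset\mathbb R^2$ carries a number $f_x$ and a vector $\xi_x$ such that, for all $x,y\in S$,
$$\|\xi_x-\xi_y\|\le M\|x-y\|,\qquad|f_y-f_x-\langle\xi_x,y-x\rangle|\le M\|x-y\|^2.\tag{12}$$
Then some differentiable $f:\mathbb R^2\to\mathbb R$ has these values and gradients on $S$, and $\nabla f$ is Lipschitz with constant at most an absolute multiple of $M$.

## Appendix B. Upper Bounds

### B.1 Proof of Lemma 1

Put $\delta_r=\|x_{r+1}-x_r\|$ and $P=\frac12\|g_+\|^2$. The gradient $\nabla P=J^\top g_+$ is $2L^2$-Lipschitz. Define
$$\kappa=\frac{\alpha_1\beta_1}\tau\le\frac\tau{16L^2},\qquad p_r=\frac{\beta_r}\tau g_+(x_r),\qquad E_r=L\alpha_r\|\mu_r-p_r\|.$$

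**Step 1: The multiplier tracks $p_r$.** In a coordinate where the reset in (3) applies, both $\lambda_{r+1}$ and $\mu_r$ vanish. In the others we use nonexpansiveness of $[\cdot]_+$. This gives
$$\|\lambda_{r+1}-\mu_r\|\le L\beta_r\delta_r.\tag{13}$$
Checking each sign of $g_i(x_r)$ shows that $p_r=[(1-\tau)p_r+\beta_rg(x_r)]_+$. Therefore
$$\|\mu_{r+1}-p_{r+1}\|\le(1-\tau)\|\lambda_{r+1}-p_{r+1}\|.$$
Also, $\|p_{r+1}-p_r\|\le L(\beta_r\delta_r+\beta_{r+1}-\beta_r)/\tau$. The triangle inequality and $2\kappa L^2\le\tau/8$ yield
$$E_{r+1}\le(1-\tau)E_r+\tau\big(\delta_r/8+C\alpha_rr^{-2/3}\big).$$
By convexity of the square,
$$E_{r+1}^2\le(1-\tau)E_r^2+\tau\delta_r^2/32+C\alpha_r^2r^{-4/3}.\tag{14}$$

**Step 2: Descent.** By (4), the function $\Phi_r=\alpha_rf+\kappa P$ has a $\frac12$-Lipschitz gradient. The primal update reads
$$x_{r+1}=\mathcal P_{\mathcal X}(x_r-\nabla\Phi_r(x_r)-\xi_r),\qquad\|\xi_r\|\le E_r.$$
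The projection inequality and the descent lemma give
$$\Phi_r(x_{r+1})-\Phi_r(x_r)\le-\tfrac34\delta_r^2+E_r\delta_r\le-\tfrac12\delta_r^2+E_r^2.$$
Set $Q_r=\kappa P(x_r)+2E_r^2/\tau$. Adding $2/\tau$ times (14), we obtain
$$\alpha_r\big(f(x_{r+1})-f(x_r)\big)+Q_{r+1}-Q_r\le-\tfrac14\delta_r^2-E_r^2+C\alpha_r^2r^{-4/3}.\tag{15}$$

**Step 3: Boundedness.** Since $f$ is $L$-Lipschitz, (15) and Young's inequality give
$$Q_{r+1}\le Q_r-\tfrac18\delta_r^2-E_r^2+C\alpha_r^2.\tag{16}$$
The vector $n_{r+1}=(x_r-x_{r+1})/\alpha_r-\nabla_x\mathcal L(x_r,\mu_r)$ lies in $\mathcal N_{\mathcal X}(x_{r+1})$. Assumption 2 implies
$$\kappa\sigma\|g_+(x_{r+1})\|\le\|\kappa\nabla P(x_{r+1})+\alpha_rn_{r+1}\|\le2\delta_r+L\alpha_r+E_r.$$
With (14), this shows $Q_{r+1}\le C(\delta_r^2+E_r^2+\alpha_r^2)$. Substituting into (16) gives
$$(1+1/C)\,Q_{r+1}\le Q_r+C\alpha_r^2.$$
Since $Q_1\le C$ and $\alpha_{r+1}/\alpha_r\to1$, it follows that $Q_r\le C\alpha_r^2$. Hence $\|g_+(x_r)\|\le C\alpha_r$, and $p_r$ and $\mu_r$ are bounded. Then (16) gives $\delta_r\le C\alpha_r$. This bounds $s_r$, $n_{r+1}$ and, by (13), $\lambda_{r+1}$.

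**Step 4: Energy and residual.** Divide (15) by $\alpha_r$ and sum. The terms in $f$ telescope, and
$$\sum_{r\le N}\frac{Q_r-Q_{r+1}}{\alpha_r}\le\frac{Q_1}{\alpha_1}+\sum_rQ_{r+1}\Big(\frac1{\alpha_{r+1}}-\frac1{\alpha_r}\Big)\le C+C\sum_r(\alpha_r-\alpha_{r+1})\le C.$$
Thus $\sum_r\delta_r^2/\alpha_r\le C$, which gives (6).

By (13), $\|\nabla_x\mathcal L(x_{r+1},\lambda_{r+1})+n_{r+1}\|\le C\delta_r/\alpha_r$. Whenever $[\lambda_{r+1}]_i>0$, we have
$$\beta_rg_i(x_{r+1})=[\lambda_{r+1}]_i-(1-\tau)[\lambda_r]_i.$$
By Cauchy–Schwarz, the slackness term is then at most $C/\beta_r$. This proves (7) for $r\ge2$. For $r=1$, take $n_1=0$ and enlarge $C_0$. ∎

### B.2 Proof of Lemma 2

For $x,y\in\mathcal X$ with $\|x-y\|\le1$, the inequality $\langle n_r,y-x_r\rangle\le0$ gives
$$\langle\nabla_x\mathcal L(x,\lambda_r),x-y\rangle\le\|\nabla_x\mathcal L(x,\lambda_r)+n_r\|+\|n_r\|\|x-x_r\|.$$
Since $\lambda_r$ and $n_r$ are bounded, Assumption 1 yields
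$$\mathcal K(x,\lambda_r)\le\varrho_r+C\|x-x_r\|.\tag{17}$$
Let $V=\sum_rw_{T,r}\|x_r-\bar x_T\|^2$, so that $V\le D_T^2$.

**Case $k=1$.** The function $\mathcal K(\bar x_T,\cdot)$ is convex. Averaging (17) at $x=\bar x_T$ gives $\mathcal K_T\le\langle\varrho\rangle_T+C\sqrt V$.

**Case $k=2$.** Apply the independence condition at $x_r$ with $y=\lambda_r-\lambda_j$, and then (17):
$$\sigma\|\lambda_r-\lambda_j\|\le\mathcal K(x_r,\lambda_r)+\mathcal K(x_r,\lambda_j)\le\varrho_r+\varrho_j+C\|x_r-x_j\|.$$
Square this and average over $r$ and $j$. Since $\varrho_r\le C$, the weighted variance $V'$ of the multipliers satisfies $V'\le C(\langle\varrho\rangle_T+V)$.

Consider the three maps that send $(x,\lambda)$ to $\nabla_x\mathcal L(x,\lambda)$, to $g(x)$, and to $(\lambda_ig_i(x))_i$, the last with the $\ell_1$ norm. For bounded $\lambda$, each has a $C$-Lipschitz derivative. Expand each map at $(\bar x_T,\bar\lambda_T)$ and average over the iterates. The linear terms cancel, so the value at the mean differs from the mean value by at most $C(V+V')$. Convexity of norms and of $\|[\cdot]_+\|$ now gives
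$$\mathcal K_T\le\langle\varrho\rangle_T+C(V+V')\le C(\langle\varrho\rangle_T+D_T^2).\qquad∎$$

### B.3 Proof of Theorem 1

Put $R=\epsilon^{1/k}$. The sequence $b_r$ is nonincreasing.

**Dispersion.** Minkowski's inequality gives $D_T^2\le(1-\eta_T)(D_{T-1}+\alpha_Ts_T)^2$. By Young's inequality, every $\eta\in(0,\eta_T]$ therefore satisfies
$$D_T^2\le(1-\eta/2)D_{T-1}^2+2\alpha_T^2s_T^2/\eta.\tag{18}$$
Take $\eta=\alpha_Tb_T/R$ and multiply by $b_T/R$:
$$\frac{\alpha_Tb_T^2}{2R^2}D_{T-1}^2\le\frac{b_{T-1}}RD_{T-1}^2-\frac{b_T}RD_T^2+2\alpha_Ts_T^2.\tag{19}$$

**Average Residual.** Put $y_r=(\varrho_r/\epsilon-2C_0)_+$ and $Y_T=\langle y\rangle_T$, so that $Y_T\le C/\epsilon$. By (7),
$$\epsilon^2y_r\le C_0\big(s_r^2+\epsilon\alpha_r\mathbf 1_{\{\alpha_r>\epsilon\}}\big).$$
Since $\sum_{\alpha_r>\epsilon}\alpha_r^2\le3\alpha_1^3/\epsilon$, inequality (6) gives $\epsilon^2\sum_r\alpha_ry_r\le C$.

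Let $\omega_T=W_Tb_T^2=\min\{\epsilon^2W_T,R^2/W_T\}$. Multiplying the recursion for $Y_T$ by $\omega_T$ gives
$$\alpha_Tb_T^2Y_{T-1}=\omega_T(Y_{T-1}-Y_T)+\alpha_Tb_T^2y_T.\tag{20}$$
The sequence $\omega_T$ is first nondecreasing and then nonincreasing, and it is at most $\epsilon R$. Summation by parts therefore gives
$$\sum_{T=2}^N\omega_T(Y_{T-1}-Y_T)\le\sup_T\omega_T\cdot\sup_TY_T\le C.$$

**Conclusion.** Sum (19) and (20), using $D_1=0$ and $b_T\le\epsilon$. For every $N$,
$$\sum_{T=2}^N\alpha_Tb_T^2\Big(Y_{T-1}+\frac{D_{T-1}^2}{R^2}\Big)\le C.\tag{21}$$
If $\Sigma_k(N,\epsilon)\ge1$, the coefficients in (21) sum to at least $1-\alpha_1\ge1/2$. Hence some $T<N$ has $Y_T\le C$ and $D_T\le CR$. At that index, $\langle\varrho\rangle_T\le\epsilon(2C_0+Y_T)\le C\epsilon$. Lemma 2 gives $\mathcal K_T\le C\epsilon$. ∎

## Appendix C. Lower Bounds

### C.1 Proof of Lemma 3

Write $e=z-\Gamma(u)$. On the cylinder $|z|\le\ell/4$ we have $|e|\le\ell/2$, so
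$$\nabla_zf=e,\qquad\partial_uf=-v(u)-\langle e,\Gamma'(u)\rangle,\qquad|\Gamma'|=\tfrac14.$$
Thus $z_{r+1}=(1-\alpha_r)z_r+\alpha_r\Gamma(u_r)$, and the iterates stay in the cylinder.

Suppose $|e_r|\le v(u_r)$, which holds for $r=1$. The bounds on $u_{r+1}-u_r$ in (9) follow from the formula for $\partial_uf$. Then
$$|e_{r+1}|\le(1-\alpha_r)|e_r|+\tfrac14(u_{r+1}-u_r)\le\big(1-\tfrac{11}{16}\alpha_r\big)v(u_r).$$
Since $|v'|\le1/2$, we also have $v(u_{r+1})\ge(1-\frac58\alpha_r)v(u_r)$. This proves (9) by induction.

The averages lie in the cylinder too. There, $v(u)\le|\partial_uf|+\frac14|\nabla_zf|\le\frac54\|\nabla f\|$ and $|\nabla_zf|\ge\ell/4-|z|$. Finally,
$$\sum_rw_{T,r}|z_r-\bar z_T|^2\le\frac{\ell^2}{16}-|\bar z_T|^2\le\frac\ell2\Big(\frac\ell4-|\bar z_T|\Big).\qquad∎$$

### C.2 Proof of Theorem 2

Put $R=\epsilon^{1/k}$ and $\ell=R^2/\epsilon$. Thus $\ell=\epsilon$ for $k=1$ and $\ell=1$ for $k=2$. In both cases $\epsilon\le R\le\ell\le1$. Fix $c_0\le1/100$ with $(5c_0)^{1/(2H)}\le1/2$.

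**Step 1: The speed profile.** For $j\ge0$, let
$$v_j=c_0\epsilon2^{-j},\qquad A_j=\sum\{\alpha_r:\ r\le N,\ b_r>\epsilon2^{-j-1}\}.$$
Exchanging the order of summation gives
$$\sum_j(\epsilon2^{-j})^2A_j\le\tfrac{16}3\Sigma_k(N,\epsilon)\le\tfrac{16}3.$$
Place intervals $I_0,I_1,\dots$ in order on $[0,\infty)$, separated by gaps of length $1$. For $j\ge1$, give $I_j$ the length $2v_jA_j+1$. Take $I_0=[0,2/v_0]$, which is longer than $2v_0A_0+1$.

Set $v=v_j$ on $I_j$, and $v=v_0$ on the negative axis. Across each gap, interpolate with one fixed smooth monotone profile of slope at most $2$, scaled to the jump. Then $v$ is nonincreasing, $|v'|\le1/2$, and $\int_0^\infty v\le3$. On any interval of length $3$, it varies by a factor of at most $8$.

The second term of (8) is $\ell^2\Psi(x/\ell)$ for a fixed function $\Psi$ with bounded derivatives of all orders. Hence $f\ge0$, $f(x_1)\le3$, and the first two derivatives of $f$ have absolute bounds. When $\ell=1$, so do all higher derivatives. The conditions on $g\equiv-1$ are immediate, so the problem lies in $\mathcal C_k$.

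By (9), $u_r$ is increasing and each step is shorter than $R/2$. We claim that
$$v(u_r)\ge c_0b_r\qquad(r\le N).\tag{22}$$
Choose $j$ with $\epsilon2^{-j-1}<b_r\le\epsilon2^{-j}$. Since $b$ is nonincreasing, $t_r\le A_j$. The trajectory enters $I_j$ within distance $1$ of its left end, and afterwards has speed at most $\frac54v_j$. It has therefore not passed $I_j$ by iteration $r$, which proves (22).

**Step 2: Early iterates.** Fix $T\le N$. If $u_T\le2/v_0$, then $\bar u_T\in I_0$, and (10) gives $\|\nabla f(\bar x_T)\|\ge\frac45c_0\epsilon$. So assume $u_T>2/v_0$. By (9), $t_T\ge8/(5v_0^2)$.

Call $r$ *early* if $u_r\le4/\epsilon$, and let $r_*$ be the last early index. Early iterates lie in $I_0$, so (9) gives $t_{r_*}\le7/(\epsilon v_0)$. Hence $t_{r_*}/t_T\le5c_0$.

For $r\ge2$, we have $\alpha_r/t_r\le1/2$ and $\eta_r\ge\alpha_r/(Ht_r)$. These imply $1-\eta_r\le(t_{r-1}/t_r)^{1/(2H)}$. The total weight of the early iterates is therefore
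$$\prod_{r_*<r\le T}(1-\eta_r)\le(5c_0)^{1/(2H)}\le\tfrac12.\tag{23}$$

If $r\le N$ and $b_r=\epsilon$, then $t_r\le\epsilon^{-2}$, so $u_r<1/\epsilon$. Thus every $r\le N$ with $u_r>1/\epsilon$ has $b_r=R/W_r$. By (22) and (9), such an index satisfies
$$\eta_r=\frac{\alpha_rb_r}R\le\frac{4(u_{r+1}-u_r)}{3c_0R}.\tag{24}$$

**Step 3: The remaining weight is spread out.** Define the blocks
$$B_j=\{r\le T:\ u_T-(j+1)R<u_r\le u_T-jR\},$$
and let $w(B_j)=\sum_{r\in B_j}w_{T,r}$. Suppose $B_j$ contains an index that is not early. Then the intervals defining $B_j$, $B_{j+1}$ and $B_{j+2}$ lie to the right of $1/\epsilon$.

By (24), the gains in these three blocks sum to at most $5/c_0$. Each is at most $\eta_2<1$. The product of the factors $1-\eta_r$ over the three blocks is therefore at least
$$c_1=\exp\Big(-\frac5{c_0(1-\eta_2)}\Big).$$
Since $W_r$ is nondecreasing, it follows that
$$\frac{w_{T,r}}{\alpha_r}\ge c_1\frac{w_{T,r'}}{\alpha_{r'}}\qquad(r\in B_{j+2},\ r'\in B_j).$$
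The steps $u_{r+1}-u_r$ sum to at least $R/2$ over $B_{j+2}$, and to at most $3R/2$ over $B_j$. By (9) and the factor $8$ from Step 1, $\sum_{B_{j+2}}\alpha_r\ge\frac1{40}\sum_{B_j}\alpha_r$. Consequently,
$$w(B_{j+2})\ge\frac{c_1}{40}\,w(B_j).\tag{25}$$

**Step 4: Variance.** For $r\in B_{j+2}$ and $r'\in B_j$, we have $R\le u_{r'}-u_r\le3\ell$. By (9),
$$|z_{r'}-z_r|\ge\frac\ell2\sin\frac{u_{r'}-u_r}{2\ell}-2v_0\ge\frac R{2\pi}-\frac R{50}\ge\frac R8.$$
So $\bar z_T$ is at distance at least $R/16$ from every point of $B_j$, or from every point of $B_{j+2}$. By (25), these two blocks contribute at least $\frac{c_1}{40}w(B_j)(R/16)^2$ to the weighted variance of $z$.

Sum over all $j$ for which $B_j$ contains an index that is not early. Each block is counted at most twice, and by (23) the weights $w(B_j)$ add up to at least $1/2$. The variance is thus at least $c_2R^2$, where $c_2>0$ depends only on $H$ and $\eta_2$. By (10),
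$$\|\nabla f(\bar x_T)\|\ge2c_2R^2/\ell=2c_2\epsilon.\qquad∎$$

## Appendix D. Rates and Asymptotic Criteria

### D.1 Proof of Corollary 1

Apply Theorems 1 and 2 at $\epsilon_N$. If the equation has no solution, the upper bound follows from $\mathcal K_1\le C$.

For $\eta_r=r^{-q}$, the summand in (5) has order $\min\{\epsilon^2r^{-1/3},\epsilon^{2/k}r^{1/3-2q}\}$.

- For $q<2/3$, the sum has order $\min\{\epsilon^2N^{2/3},\epsilon^{2/k}N^{4/3-2q}\}$, with the lower bound coming from $r\ge N/2$. Hence $\epsilon_N=\Theta(N^{-1/3}+N^{-k(2/3-q)})$.
- For $q=2/3$, the sum is $\mathcal O(\epsilon^{2/k}\log N)$. When $\epsilon=\Omega(1/\log N)$, the terms with $r\ge\sqrt N$ match this order. Hence $\epsilon_N=\Theta((\log N)^{-k/2})$.
- In the remaining cases, $\Sigma_k(\infty,\epsilon)\le\epsilon^{2/k}\sum_r\eta_r^2/\alpha_r$ with a convergent series. Hence $\epsilon_N$ is bounded away from zero. ∎

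### D.2 Proof of Theorem 3

**(a)** Suppose $\sum_r\eta_r^2/\alpha_r=\sum_r\alpha_r/W_r^2$ diverges. Since $W_r\ge W_1$, we have $\Sigma_1(\infty,\epsilon)=\infty$ for every $\epsilon$. By (21), infinitely many $T$ satisfy $Y_T\le1$ and $D_T\le\epsilon$. Thus $\liminf_T\mathcal K_T\le C\epsilon$ for every $\epsilon$.

If the series converges, then $\Sigma_2(\infty,\epsilon)\le1$ for small $\epsilon$, and Theorem 2 gives a counterexample in $\mathcal C_2$.

**(b), sufficiency.** Suppose $W_r$ is bounded. By (18) and the definition of the average,
$$D_T^2\le\Big(1-\frac{\eta_T}2\Big)D_{T-1}^2+2W_T\alpha_Ts_T^2,\qquad\langle s^2\rangle_T=(1-\eta_T)\langle s^2\rangle_{T-1}+\frac{\alpha_Ts_T^2}{W_T}.$$
Both forcing terms are summable by (6), and $\sum_T\eta_T=\infty$. Hence both sequences tend to zero. Also $\langle\alpha\rangle_T\to0$. Now (7) and Lemma 2 give $\mathcal K_T\to0$.

**(b), necessity.** Suppose $W_r\to\infty$. Use (8) with $\ell=1$, and let $U_j=[j\pi-0.1,j\pi+0.1]$ for $j\ge0$.

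Set $v=c2^{-j}$ between $U_j$ and $U_{j+1}$. Set $v=\delta_j\in(0,c2^{-j}]$ on the middle half of $U_j$, and $v=\delta_0$ for $u\le0$. Join the pieces with a fixed smooth monotone profile. For a small absolute $c\le0.01$ and any choice of the $\delta_j$, Lemma 3 applies and the problem lies in $\mathcal C_2$. The trajectory visits the middle half of every $U_j$.

The index at which it enters $U_j$ depends only on $\delta_0,\dots,\delta_{j-1}$. Its last index $r_j$ in $U_j$ tends to infinity as $\delta_j\to0$. We can therefore choose the $\delta_j$ successively so that:

- $W_{r_j}\ge4^j$;
- at time $r_j$, the iterates in $U_j$ carry weight at least $1-2^{-j}$.

The next gap is crossed in clock time $\mathcal O(2^j)$, so its gains sum to $\mathcal O(2^{-j})$. The weight of $U_{j+1}$ then rises from $0$ to nearly $1$, in increments of at most $\eta_T\to0$. At some time $T_j$, the sets $U_j$ and $U_{j+1}$ therefore each carry weight $\frac12+o(1)$.

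By (9), iterates in $U_j$ satisfy $|z_r-(-1)^j/4|\le0.035$. Hence $|\bar z_{T_j}|\le0.035+o(1)$, and (10) gives $\mathcal K_{T_j}\ge0.2$ for large $j$. ∎

### D.3 Proof of Corollary 2

For gradient descent, the descent lemma gives (6). Also $s_r\le L$, and
$$\varrho_r=\|\nabla f(x_r)\|\le2s_r+L\mathbf 1_{\{r=1\}}.$$
So (7) holds with $\mathbf 1_{\{r=1\}}$ in place of $\alpha_r$. After Lemma 1, the upper bounds use the form of the schedule only to control that term, which is now trivial. The lower bounds use only that the step-sizes are nonincreasing, at most $1$, and not summable. ∎

## Appendix E. Proofs for the Examples

### E.1 Proof of Proposition 1

All implied constants in this proof are absolute, except in the final rate. For $t\ge1$, let
$$\gamma(t)=(1+t^{-1/2})e^{\mathrm i\log t},$$
so that $|\gamma'|=\mathcal O(t^{-1})$ and $|\gamma''|=\mathcal O(t^{-2})$. With $t_0=0$ and $\theta_r=1+t_{r-1}$, prescribe
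$$x_r=\gamma(\theta_r),\qquad\xi_r=\frac{x_r-x_{r+1}}{\alpha_r},\qquad f_r=\int_{\theta_r}^\infty|\gamma'|^2.$$
We check (12) for $r<j$. The reverse order then follows with a larger constant. Put $t=\theta_r$ and $h=\theta_j-\theta_r$, so that $h\ge\alpha_r\ge\alpha_j$.

- If $h\le t$, comparing arguments gives $|x_r-x_j|=\Omega(h/t)$. On $[t,t+h]$, both $|\xi_r+\gamma'|$ and $|\xi_j+\gamma'|$ are $\mathcal O(h/t^2)$. Hence $|\xi_r-\xi_j|=\mathcal O(h/t^2)$, and
$$|f_j-f_r-\langle\xi_r,x_j-x_r\rangle|=\Big|\int_t^{t+h}\langle\gamma'+\xi_r,\gamma'\rangle\Big|=\mathcal O(h^2/t^3).$$
- If $h>t$, comparing moduli gives $|x_r-x_j|=\Omega(t^{-1/2})$. All of $f_r,f_j,|\xi_r|,|\xi_j|$ are $\mathcal O(1/t)$.

So (12) holds in both cases. On the disc $|x|\le3/4$, also prescribe the values and gradients of $\operatorname{Re}x$. This disc is at distance at least $1/4$ from every $x_r$, and all data are bounded, so (12) still holds.

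Take the extension $f$, with $\mathcal X=\{|x|\le3\}$ and $g\equiv-1$. This problem lies in $\mathcal C_1$, and GDPA generates exactly the points $x_r$. Their gradients have size $\mathcal O(1/\theta_r)=\mathcal O(r^{-2/3})$. On the other hand,
$$\bar x_T=\frac1{t_T}\int_1^{1+t_T}\gamma+o(1)=\frac{e^{\mathrm i\log(1+t_T)}}{1+\mathrm i}+o(1).$$
Thus $|\bar x_T|\to1/\sqrt2<3/4$, and $\mathcal K_T=1$ for large $T$. ∎

### E.2 Proof of Proposition 2

Assumption 1 holds with constant $2$. Assumption 2 holds with constant $1$, because $\mathcal N_{\mathcal X}(x)\subseteq\mathbb R_+x$ and $\|x\|>1$ whenever $g(x)>0$. Lemma 1 therefore gives $\lambda_r,\mu_r\le C$, uniformly in $d$. Induction in (3) also gives $\lambda_r,\mu_r\le L\beta_r/\tau$, so $\alpha_r\mu_r\le1/16$.

**Norms.** Lemma 1 gives $\|x_r\|^2\le1+C\alpha_r$. For the lower bound, note that $\|x_{r+1}\|\ge(1-\alpha_r\mu_r)\|x_r\|$ at every step. In particular, $\|x_r\|\ge(15/16)^r$.

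Fix $\delta\in(0,1/2)$. For all $r$ beyond an index that does not depend on $d$, two facts hold:

- If $\|x_r\|\le1-\delta$, then $\mu_r=0$, so $\|x_{r+1}\|\ge(1+\alpha_r/2)\|x_r\|$.
- If $\|x_r\|>1-\delta$, then $\|x_{r+1}\|\ge1-2\delta$.

Since $\sum_r\alpha_r=\infty$, we conclude that $\|x_r\|\to1$, uniformly in $d$.

**Angles.** Let $\nu_i=i/(2d)$. The projection only rescales, so $x_r$ is a positive multiple of the vector with coordinates
$$\prod_{j<r}\Big(1-\frac{\alpha_j\nu_i}{1+\alpha_j(1-\mu_j)}\Big)=\exp\big(-\nu_it_r(1+o(1))\big).$$
The error tends to zero as $r\to\infty$, uniformly in $i$ and $d$, because $\mu_j\le C$ and $\sum_{j\le r}\alpha_j^2=o(t_r)$.

A geometric sum gives $d^{-1}\sum_ie^{-\nu_it}\sim2/t$ when $t\to\infty$ and $t/d\to0$. This applies because $t_T=\mathcal O(T^{2/3})$ and $d\ge T$. Hence, as $r,j\to\infty$ with $r,j\le T$,
$$\langle x_r,x_j\rangle=\frac{2\sqrt{t_rt_j}}{t_r+t_j}+o(1).$$

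**The Average.** The weights $\alpha_r/t_T$ turn $\|\bar x_T\|^2$ into a Riemann sum, so
$$\|\bar x_T\|^2\to\int_0^1\!\!\int_0^1\frac{2\sqrt{st}}{s+t}\,ds\,dt=\int_0^1\frac{2\sqrt y}{1+y}\,dy=4-\pi.$$
For large $T$, the unit ball around $\bar x_T$ thus lies in $\mathcal X$. Since $A\succeq I/2$, every $\lambda\ge0$ satisfies
$$\mathcal K(\bar x_T,\lambda)\ge\big(\tfrac12-\lambda\big)_+\|\bar x_T\|+\tfrac\lambda2\big(1-\|\bar x_T\|^2\big)\ge\tfrac14\big(1-\|\bar x_T\|^2\big).$$
The right side tends to $(\pi-3)/4$. ∎
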